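\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\newcommand{\dist}{\mathbf d}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\title{Asymptotic behavior of minimal-time mean field games with distributed inflow and symmetric kernels: a characterization of the exponential speed law}
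\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order mean field games in which agents enter a compact geodesic space at a constant rate and try to reach their exits in minimal time. The maximal speed is a smooth, positive, nonincreasing function $\kappa$ of an average density, computed with a regular symmetric kernel that is positive on the diagonal, and the inflow has full support. If $\kappa$ is exponential, we prove that the speed field of every Lagrangian equilibrium approaches the set of stationary Wardrop equilibria as time tends to infinity. This holds for any number of populations and needs no Lasry--Lions monotonicity. Equilibria exist, in particular, when the inflow and the initial mass are small enough. The proof rests on an entropy identity for the derivative of the arrival time. Conversely, no other $\kappa$ has this property: for every non-exponential $\kappa$ and every smooth even convolution kernel in the plane that is maximal at the origin and vanishes at infinity, some polygonal corridor carries a nonconstant periodic equilibrium.

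\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49N80, 91A16, 35B40, 90B20.

\medskip
\noindent\textbf{Keywords.} Mean field games, Lagrangian equilibria, Wardrop equilibria, asymptotic behavior, entropy, periodic solutions.
\end{abstract}

\section{Introduction}

Mean field games (MFGs) describe a continuum of rational agents who interact through their distribution. In the minimal-time games introduced by Mazanti and Santambrogio \cite{MS} for crowd motion, each agent looks for the quickest way to an exit, and congestion acts as a speed limit. If $m_t$ is the distribution of the crowd at time $t$, a trajectory $\gamma$ must satisfy $|\dot\gamma|(t)\le K(m_t,\gamma(t))$. The standard example is
\begin{equation}\label{eq:K}
K(\mu,x)=\kappa\left(\int_X\chi(x,y)\diff\mu(y)\right),
\end{equation}
where the kernel $\chi$ computes an average density and the \emph{speed law} $\kappa$ is nonincreasing. The theory was developed in \cite{DM,SM,DMS}, and Mazanti \cite{Maz} proved existence of equilibria and studied their asymptotic behavior in general metric spaces.

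The asymptotic results of \cite{SM,Maz} concern a finite crowd, which ends up at the exits. They follow from upper and lower bounds on $K$, whatever the form of the interaction. When new agents keep arriving, congestion persists and the question becomes different. The natural candidates for the limit are then the stationary equilibria of Wardrop \cite{War}, on which static traffic assignment is based. The analogy between the two notions is pointed out in \cite{MS}. We ask whether the dynamic game actually settles to the static one.

For MFGs with running costs, results of this type usually rely on the Lasry--Lions monotonicity condition or on a perturbation of it \cite{CLLP,Car,CP}. Without it, convergence may fail, even for potential games \cite{Cir,Mas}. It is not clear what should replace this condition for a speed constraint (cf.\ \cite[Remark~5.3]{Maz}). An agent who is delayed at one place reaches all later places at different times, and so meets a different crowd there.

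We determine the speed laws for which convergence always holds in the class \eqref{eq:K}. Suppose that $X$ is compact and geodesic, that the inflow is constant in time and has full support, and that $\chi$ is symmetric, positive on the diagonal and regular (for instance, of class $\mathcal C^1$).
\begin{itemize}
\item If $\kappa$ is Underwood's law \cite{Und},
\begin{equation}\label{eq:exp}
\kappa(r)=\kappa(0)e^{-\beta r},\qquad\beta\ge0,
\end{equation}
then the speed field of \emph{every} equilibrium approaches the set of Wardrop speed fields (Theorem~\ref{thm:relax}). There may be several populations with different exits, and neither the dynamic nor the static equilibrium needs to be unique. If $\chi$ is positive semidefinite and the density is subcritical, the limit is a single speed field.
\item If $\kappa$ is any other smooth speed law, there are nonconstant periodic equilibria (Theorem~\ref{thm:periodic}). One may prescribe a convolution kernel, such as a Gaussian, and choose a polygonal corridor in the plane. One may also prescribe the space and choose the kernel.
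\end{itemize}

The mechanism behind the first result is the following. Let $u(s,x)$ be the earliest arrival time of an agent entering at $x$ at time $s$, and let $k(t,x)=K(m_t,x)$. Then $\log\partial_su$ is the integral of $-\partial_t\log k$ along the optimal trajectory. For the law \eqref{eq:exp} with a symmetric kernel, the sum of these integrals over all agents reduces to boundary terms. In the long run, the geometric mean of $\partial_su$ is therefore $1$. Its arithmetic mean is also $1$, because travel times are bounded. Equality of the two means forces $\partial_su$ to be asymptotically $1$, that is, travel times become stationary.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} describes the model and compares our results with earlier work. Section~\ref{sec:prelim} contains preliminary results. In Section~\ref{sec:main} we prove existence of equilibria, study their asymptotic behavior, and construct the periodic equilibria.

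\section{Notation and definitions}\label{sec:notation}

For a compact metric space $(X,\dist)$, the space $\mathcal C(X)$ carries the uniform norm, and $\Lip(X)$ is the space of real Lipschitz functions with norm $\|f\|_{\Lip}=\|f\|_\infty+\Lip(f)$. Open balls are written $B(x,r)$. Measures are nonnegative Borel measures unless stated otherwise, $|\mu|$ is the total mass of $\mu$, and $f_\#\mu$ is its pushforward by $f$. A symmetric kernel $\chi$ is \emph{positive semidefinite} if $\iint\chi\diff\mu\diff\mu\ge0$ for all finite signed measures $\mu$.

The metric derivative of a Lipschitz curve $\gamma$ is denoted by $|\dot\gamma|$. It is the smallest function $g$, up to null sets, such that $\dist(\gamma(t),\gamma(t'))\le\int_t^{t'}g$ for all $t\le t'$ \cite[Theorem~1.1.2]{AGS}.

We write $\T=\R/2\pi\mathbb Z$ and, for a function $U(\phi,x)$ with $\phi\in\T$, we set $\widehat U_l(x)=\frac1{2\pi}\int_\T U(\phi,x)e^{-il\phi}\diff\phi$.

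\section{The model}\label{sec:model}

\subsection{Description of the model}

There are $N$ populations. Population $j$ has an exit $\Gamma_j\subset X$ and an initial distribution $m_0^j$. During the interval $(0,T)$, where $T\in(0,+\infty]$, it receives new agents at a constant rate given by a measure $\nu_j$ on $X$. We write $m_0=\sum_jm_0^j$ and $\nu=\sum_j\nu_j$. Agents are removed when they reach their exit, and $K$ is given by \eqref{eq:K}.

\begin{definition}
A \emph{trip} is a tuple $(j,s,\tau,\gamma)$, where $j\in\{1,\dots,N\}$, $s\le\tau$ are real numbers, and $\gamma\colon\R\to X$ is $\kappa(0)$-Lipschitz, is constant on $(-\infty,s]$ and on $[\tau,+\infty)$, and satisfies $\gamma(\tau)\in\Gamma_j$. Its \emph{entry} is $(j,s,\gamma(s))$.

Given a Borel function $k\colon\R\times X\to(0,\kappa(0)]$, the trip is \emph{$k$-admissible} if $|\dot\gamma|(t)\le k(t,\gamma(t))$ for a.e.\ $t$. The \emph{arrival time} $u_j(s,x)$ is the infimum of $\tau$ over the $k$-admissible trips with entry $(j,s,x)$, and the trips attaining it are \emph{$k$-optimal}. The \emph{value function} is $\varphi_j(s,x)=u_j(s,x)-s$.
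\end{definition}

Curves carry the topology of locally uniform convergence. For a Radon measure $Q$ on trips, the distribution $m_t$ of the agents present at time $t$ is defined by
\[
\int_Xf\diff m_t=\int_{\{s\le t<\tau\}}f(\gamma(t))\diff Q.
\]

\begin{definition}
The measure $Q$ is a \emph{(Lagrangian) equilibrium} if the distribution of entries under $Q$ is
\begin{equation}\label{eq:entries}
\sum_j\delta_j\otimes\bigl(\delta_0\otimes m_0^j+\mathbf 1_{(0,T)}(s)\diff s\otimes\nu_j\bigr)
\end{equation}
and $Q$-a.e.\ trip is optimal for the \emph{speed field} $k(t,x)=K(m_t,x)$. It is \emph{bounded by $M$} if $|m_t|\le M$ for all $t$.
\end{definition}

\begin{definition}
A \emph{Wardrop equilibrium} is a measure $\overline Q$ on trips, with distribution of entries $\sum_j\delta_j\otimes\delta_0\otimes\nu_j$, such that the measure $\overline m$ defined by
\[
\int_Xf\diff\overline m=\iint_0^\tau f(\gamma(t))\diff t\diff\overline Q
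\]
is finite and $\overline Q$-a.e.\ trip is optimal for the time-independent field $\overline k=K(\overline m,\cdot)$. We denote by $\mathcal W\subset\mathcal C(X)$ the set of these fields $\overline k$.

An equilibrium with $T=+\infty$ \emph{relaxes} if every sequence $t_n\to+\infty$ has a subsequence along which $k(t_n+\cdot,\cdot)$ converges, locally uniformly on $\R\times X$, to an element of $\mathcal W$.
\end{definition}

Here $\overline m$ is the steady distribution produced when the agents entering at every instant choose their trips according to $\overline Q$.

\subsection{Main assumptions and their consequences}

The following hypotheses are in force throughout the paper.
\begin{enumerate}[label={(H\arabic*)}]
\item\label{H1} $(X,\dist)$ is a compact geodesic space.
\item\label{H2} Each $\Gamma_j$ is nonempty and closed, and $m_0^j$ and $\nu_j$ are finite measures giving no mass to $\Gamma_j$.
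\item\label{H3} $\kappa\colon[0,+\infty)\to(0,+\infty)$ is nonincreasing and of class $\mathcal C^\infty$.
\item\label{H4} $\chi\colon X\times X\to[0,+\infty)$ is symmetric, and $x\mapsto\chi(x,\cdot)$ is continuous from $X$ to $\Lip(X)$.
\end{enumerate}
Two more hypotheses are used only where stated.
\begin{enumerate}[label={(H\arabic*)},start=5]
\item\label{H5} $\supp\nu=X$.
\item\label{H6} $\chi(x,x)>0$ for every $x\in X$.
\end{enumerate}

Any compact space allowed in \cite{Maz} satisfies \ref{H1} once its distance is replaced by the induced geodesic distance. This covers connected finite networks and closures of bounded Lipschitz domains. The regularity required in \ref{H4} holds whenever $\chi(x,y)=\widetilde\chi(\Phi(x),\Phi(y))$ with $\Phi\colon X\to\R^d$ Lipschitz and $\widetilde\chi\in\mathcal C^1(\R^d\times\R^d)$.

Given $K_{\min},L>0$, let $\mathcal K$ be the set of Borel functions $k\colon\R\times X\to[K_{\min},K_{\max}]$ that are $L$-Lipschitz in $x$, where $K_{\max}=\kappa(0)$. Set $T_0=\diam X/K_{\min}$. The speed field of an equilibrium bounded by $M$ belongs to $\mathcal K$, with $K_{\min}=\kappa(M\|\chi\|_\infty)$ and with $L$ depending only on $M$, $\kappa$ and $\chi$.

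\subsection{Comparison to other works}

For $N=1$ and $\nu=0$, our game is that of \cite{Maz} on a compact space with zero exit cost, except that agents are removed at the exit instead of being stopped there. Lemmas~\ref{lem:routes} and~\ref{lem:stability} and Theorem~\ref{thm:exist} adapt \cite[Propositions~4.7, 4.8, 4.13, 4.14 and Theorem~5.2]{Maz}, which go back to \cite{MS,DM}. We give short proofs because our speed fields may be discontinuous in time. The quantity $1+\partial_t\varphi$, which is bounded from below in \cite[Proposition~4.8]{Maz}, is the one whose logarithm we use.

Wardrop equilibria in continuous domains were studied by Carlier, Jimenez and Santambrogio \cite{CJS}, and stationary MFGs on networks are related to Wardrop equilibria in \cite{ABGR}. These works do not treat the dynamic game. The closest convergence theorems that we know concern Nash flows over time in networks of point queues with one origin and one destination. They are due to Cominetti, Correa and Olver \cite{CCO} and to Olver, Sering and Vargas Koch \cite{OSV}; see also \cite{GRV} for tolls. In that model an agent is delayed only by those who entered earlier, so an equilibrium is a trajectory of a finite-dimensional system. The game \eqref{eq:K} has no such causality.

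The identity of Theorem~\ref{thm:entropy} has several relatives. Like the potential of \cite{CCO}, our Lyapunov function compares total travel time with a measure of congestion. Logarithms of derivatives of arrival times appear in \cite{CCrO}. Bramson \cite{Bra} used an entropy to prove convergence in fluid queueing networks with prescribed routing, and the symmetry that we use is analogous to the balance property of Whittle networks \cite{BP}. An entropy conservation law due to an even kernel is exploited for a nonlocal conservation law in \cite{CCS}. The construction in Section~\ref{sec:periodic} follows the idea of a Hopf bifurcation; bifurcation methods give oscillating solutions of second-order MFGs in \cite{Cir}.

\section{Preliminary results}\label{sec:prelim}

\subsection{Properties of the optimal control problem}

Let $k\in\mathcal K$. A \emph{route} from $x$ to $\Gamma_j$ is a $1$-Lipschitz curve $\sigma\colon[0,\ell]\to X$ with $\sigma(0)=x$ and $\sigma(\ell)\in\Gamma_j$, extended by constants to $\R$. Given $s$, let $r_s$ solve
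\[
\dot r_s(t)=k\bigl(t,\sigma(r_s(t))\bigr),\qquad r_s(s)=0,
\]
and let $A_\sigma(s)$ be the time at which $r_s=\ell$. Then $(j,s,A_\sigma(s),\sigma\circ r_s)$ is an admissible trip. We say that it follows $\sigma$ \emph{at full speed}.

\begin{lemma}\label{lem:routes}
Let $k\in\mathcal K$. Every entry admits an optimal trip, every optimal trip follows a route at full speed, and $0\le\varphi_j\le T_0$. There is $C_0\ge1$, depending only on $\mathcal K$, such that
\begin{equation}\label{eq:bilip}
C_0^{-1}(s'-s)\le u_j(s',x)-u_j(s,x)\le C_0(s'-s)\qquad\text{for }s<s',
\end{equation}
and $u_j$ is $(C_0/K_{\min})$-Lipschitz in $x$.
\end{lemma}

\begin{proof}
Following a geodesic to $\Gamma_j$ gives $\varphi_j\le T_0$. Admissibility means that
\begin{equation}\label{eq:adm}
\dist(\gamma(t),\gamma(t'))\le\int_t^{t'}k(a,\gamma(a))\diff a\qquad\text{for }t\le t'.
\end{equation}
This condition is closed, so optimal trips exist by the Arzel\`a--Ascoli theorem.

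Write an admissible trip as $\gamma=\sigma\circ\widetilde r$, where $\widetilde r(t)=\int_s^t|\dot\gamma|$ and $\sigma$ is a route. On $[s,\tau]$, the function $z=r_s-\widetilde r$ satisfies $\dot z\ge-L|z|$ and $z(s)=0$. Hence $z\ge0$ and $e^{Lt}z$ is nondecreasing. It follows that $A_\sigma(s)\le\tau$, with equality only if $z\equiv0$. So optimal trips run at full speed, and $u_j(s,x)=\min_\sigma A_\sigma(s)$, where it suffices to consider routes with $\ell\le K_{\max}T_0$.

Fix such a route and $s<s'$. At time $s'$, the difference $r_s-r_{s'}$ lies in $[K_{\min},K_{\max}]\cdot(s'-s)$. At time $A_\sigma(s')$, it lies in $[K_{\min},K_{\max}]\cdot(A_\sigma(s')-A_\sigma(s))$. By Gr\"onwall's inequality, these two values differ by a factor at most $e^{L\ell/K_{\min}}$. This proves \eqref{eq:bilip} for each $A_\sigma$, hence for their minimum. Finally, $u_j(s,x)\le u_j(s+\dist(x,y)/K_{\min},y)$.
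\end{proof}

\begin{lemma}\label{lem:stability}
Let $k_n,k\in\mathcal K$, with $k_n(t,\cdot)\to k(t,\cdot)$ uniformly for a.e.\ $t$. Then every limit of $k_n$-optimal trips is $k$-optimal, and the arrival times $u_j^n$ converge locally uniformly to $u_j$.
\end{lemma}

\begin{proof}
By Gr\"onwall's inequality, $A^n_\sigma(s)\to A_\sigma(s)$ for each route, so $\limsup_nu^n_j\le u_j$. Condition \eqref{eq:adm} passes to the limit and the $u_j^n$ are equi-Lipschitz. A limit of $k_n$-optimal trips is therefore $k$-admissible and satisfies $\tau\le u_j(s,\gamma(s))$. This is the first claim. The second follows because the $k_n$-optimal trips with a given entry lie in a fixed compact set.
\end{proof}

\begin{lemma}\label{lem:derivative}
Let $k\in\mathcal K$ be Lipschitz on $[T_0,+\infty)\times X$. Assume that, for $t>T_0$ outside a null set, $\partial_tk(t,x)$ exists for all $x$, and that these functions $\partial_tk(t,\cdot)$ are equicontinuous. Let $(j,s,\tau,\gamma)$ be an optimal trip such that $s>T_0$ and $u_j(\cdot,\gamma(s))$ is differentiable at $s$. Then
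\[
\log\partial_su_j(s,\gamma(s))=-\int_s^\tau(\partial_t\log k)(t,\gamma(t))\diff t.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the route of the trip and set $P=1/k$. For small $h$, let $t_h$ be the inverse of $r_{s+h}$, so that $t_h'(r)=P(t_h(r),\sigma(r))$ and $t_h(0)=s+h$. For $h\neq0$, put $\Delta_h=t_h-t_0$. By Gr\"onwall's inequality, $\Delta_h/h$ stays between two positive constants on $[0,\ell]$. Integrating $\Delta_h'/\Delta_h$ gives
\[
\log\frac{A_\sigma(s+h)-A_\sigma(s)}h=\int_0^\ell\frac1{\Delta_h(r)}\int_{t_0(r)}^{t_h(r)}\partial_tP(t,\sigma(r))\diff t\diff r.
\]
In the inner integral, $\dist(\sigma(r),\gamma(t))=O(|h|)$. By equicontinuity we may replace the integrand by $G(t)=(\partial_tP)(t,\gamma(t))$, with an error $o(1)$. The function $G$ is bounded and $t_0$ is bi-Lipschitz. By Lebesgue's differentiation theorem and dominated convergence, the right-hand side tends, as $h\to0$, to
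\[
\int_0^\ell G(t_0(r))\diff r=\int_s^\tau G(t)k(t,\gamma(t))\diff t=-\int_s^\tau(\partial_t\log k)(t,\gamma(t))\diff t.
\]
Thus $A_\sigma$ is differentiable at $s$. Since $u_j(\cdot,\gamma(s))\le A_\sigma$, with equality at $s$, the two derivatives agree.
\end{proof}

\subsection{Properties of the mean field game}

\begin{lemma}\label{lem:time}
Let $k\in\mathcal K$, and let $Q$ be concentrated on $k$-optimal trips, with entries \eqref{eq:entries}. Then, for $T_0\le t\le t'$ and $f\in\Lip(X)$,
\begin{equation}\label{eq:time}
\left|\int_Xf\diff(m_{t'}-m_t)\right|\le|\nu|(T_0K_{\max}+1+C_0)\|f\|_{\Lip}(t'-t).
\end{equation}
If moreover $k(t,x)=K(m_t,x)$, then $k$ satisfies the assumptions of Lemma~\ref{lem:derivative}, and $t\mapsto k(t,\cdot)\in\mathcal C(X)$ is differentiable at a.e.\ $t>T_0$.
\end{lemma}

\begin{proof}
The initial agents have left by time $T_0$, and $|m_t|\le T_0|\nu|$ afterwards. During $(t,t']$, a mass at most $|\nu|(t'-t)$ enters. By \eqref{eq:bilip}, a mass at most $C_0|\nu|(t'-t)$ leaves. The other agents move by at most $K_{\max}(t'-t)$. This proves \eqref{eq:time}.

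Let $E(t,x)=\int\chi(x,y)\diff m_t(y)$. Apply \eqref{eq:time} to $\chi(x,\cdot)$ and to $\chi(x,\cdot)-\chi(x',\cdot)$. By \ref{H4}, the difference quotients of $E$ in time are bounded and equicontinuous in $x$. For a.e.\ $t$ they converge on a countable dense subset of $X$, hence uniformly. The claims on $k=\kappa(E)$ follow.
\end{proof}

The law \eqref{eq:exp} is not bounded away from zero when $\beta>0$, so we need a bound on the mass. It comes from the fact that a large crowd would create a permanent jam.

\begin{proposition}\label{prop:bounded}
Assume \eqref{eq:exp}, \ref{H5}, \ref{H6} and $T=+\infty$. Then every equilibrium is bounded.
\end{proposition}

\begin{proof}
The case $\beta=0$ is clear, so let $\beta>0$. Choose $c,r>0$ such that $\chi(x,y)\ge c$ when $\dist(x,y)\le4r$. The set $\bigcup_j(\supp\nu_j\setminus\Gamma_j)$ is dense, so it contains a finite $r$-net. Hence there are $a>0$ and $\delta\in(0,r]$ such that, for each $x\in X$, some $y$ and $j$ satisfy
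\begin{equation}\label{eq:net}
\dist(x,y)\le r,\qquad\dist(y,\Gamma_j)>2\delta,\qquad\nu_j(B(y,\delta))\ge a.
\end{equation}
Choose $S>0$ with $\int_S^\infty\kappa(cat)\diff t<\delta/3$, and then $M'$ with $S\kappa(cM')<\delta/3$. Cover the set of $\kappa(0)$-Lipschitz curves $[0,S]\to X$ by $n$ Borel sets of uniform diameter at most $r/2$. We claim that $|m_t|\le nM'+S|\nu|$ for $t\ge S$, which suffices.

Suppose that this fails at time $t$. Then a group of agents of mass at least $M'$ is present throughout $[t-S,t]$, at mutual distances at most $r/2$. They move at speed at most $\kappa(cM')$, so they all stay within distance $r$ of some point $x$. Take $y$ and $j$ as in \eqref{eq:net}. Then $k\le\kappa(cM')$ on $[t-S,t]\times B(y,2\delta)$.

Consider the agents of population $j$ who enter in $B(y,\delta)$ after time $t-S$. Let $t^*$ be the essential infimum of the first times at which they leave $B(y,2\delta)$. It is finite, since they reach $\Gamma_j$. Before $t^*$ they accumulate in that ball, so $k(t',\cdot)\le\kappa(ca(t'-t+S))$ on it for $t\le t'<t^*$. By time $t^*$, each of them has therefore travelled at most $2\delta/3$. So none leaves the ball before $t^*+\delta/(3\kappa(0))$, a contradiction.
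\end{proof}

For the law \eqref{eq:exp}, the flux $r\kappa(r)$ is increasing as long as $\beta r<1$. We call such densities \emph{subcritical}.

\begin{lemma}\label{lem:isolated}
Assume \eqref{eq:exp} and let $\chi$ be positive semidefinite. If $k_0\in\mathcal W$ satisfies $\min k_0>\kappa(0)/e$, then $k_0$ is isolated in $\mathcal W$.
\end{lemma}

\begin{proof}
Let $k_1\in\mathcal W$, and let $\mu_0,\mu_1$ be the steady distributions of corresponding Wardrop equilibria. Put $\langle\alpha,\alpha'\rangle=\beta\iint\chi\diff\alpha\diff\alpha'$ for signed measures, and
\[
w=\log\frac{k_0}{k_1},\qquad\mu=\frac{\mu_0+\mu_1}2,\qquad P=\langle\mu_1-\mu_0,\mu_1-\mu_0\rangle=\int w\diff(\mu_1-\mu_0).
\]
The mass $|\mu_i|$ is the total travel time in the equilibrium $i$. Following the routes of one equilibrium at the speed of the other gives $|\mu_1|\le\int e^w\diff\mu_0$ and $|\mu_0|\le\int e^{-w}\diff\mu_1$. Adding these inequalities, we get
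\[
P\le\int(e^w-1-w)\diff\mu_0+\int(e^{-w}-1+w)\diff\mu_1\le e^{\|w\|_\infty}\int w^2\diff\mu.
\]
Let $\lambda=\beta\max_x\int\chi(x,y)\diff\mu(y)$. Since $\chi$ is symmetric and nonnegative, $\langle w\mu,w\mu\rangle\le\lambda\int w^2\diff\mu$. The Cauchy--Schwarz inequality applied to $\int w^2\diff\mu=\langle\mu_1-\mu_0,w\mu\rangle$ then gives $\int w^2\diff\mu\le\lambda P$.

Now $\lambda\le\log(\kappa(0)/\min k_0)+\|w\|_\infty/2$, so $\lambda e^{\|w\|_\infty}<1$ when $k_1$ is close to $k_0$. In that case $P=0$, and $w(x)=\langle\mu_1-\mu_0,\delta_x\rangle=0$ for all $x$.
\end{proof}

\section{Main results}\label{sec:main}

We use vague convergence of measures on the set of trips with $\tau-s\le T_0$. The entry map is proper on this set. Hence a family of measures whose distributions of entries are locally uniformly bounded is relatively compact, and these distributions pass to the limit. If $Q_n\to Q$, then $m^n_t\to m_t$ weakly whenever
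\begin{equation}\label{eq:noatom}
Q(\{s=t\}\cup\{\tau=t\})=0.
\end{equation}

\subsection{Existence of equilibria}

\begin{theorem}\label{thm:exist}
Suppose that $M>0$ satisfies
\[
|m_0|+\frac{|\nu|\diam X}{\kappa(M\|\chi\|_\infty)}\le M.
\]
Then, for every $T\in(0,+\infty]$, there is an equilibrium bounded by $M$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ and $T_0$ be associated with $M$. Let $\mathfrak Q$ be the set of measures on $\{\tau-s\le T_0\}$ with entries \eqref{eq:entries}. It is convex, compact and metrizable. Every $Q\in\mathfrak Q$ satisfies $|m_t|\le|m_0|+T_0|\nu|\le M$, so its speed field $k_Q$ belongs to $\mathcal K$.

For $k\in\mathcal K$, let $F(k)$ be the convex set of elements of $\mathfrak Q$ concentrated on $k$-optimal trips. By Lemmas~\ref{lem:routes} and~\ref{lem:stability}, these trips form a closed set whose fibers over the entries are nonempty and compact. A Borel selection shows that $F(k)\ne\emptyset$.

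Suppose that $Q_n\to Q$, $Q_n'\in F(k_{Q_n})$ and $Q'_n\to Q'$. Since \eqref{eq:noatom} fails for at most countably many $t$, Lemma~\ref{lem:stability} applies to $k_{Q_n}$ and $k_Q$. Every point of $\supp Q'$ is a limit of points of $\supp Q_n'$, so $Q'\in F(k_Q)$. The Kakutani--Fan--Glicksberg theorem now gives $Q\in F(k_Q)$.
\end{proof}

\subsection{Asymptotic behavior}

We start with the entropy identity, which holds for any inflow. For a bounded equilibrium and $t>T_0$, set $W=-\log k$ and
\begin{gather*}
\mathcal F(t)=\frac\beta2\iint\chi\diff m_t\diff m_t,\qquad
\mathcal R(t)=\int_{\{s\le t<\tau\}}\int_t^\tau(\partial_tW)(t',\gamma(t'))\diff t'\diff Q,\\
\mathcal E(t)=\mathcal F(t)+\mathcal R(t)-\sum_j\int_X\varphi_j(t,x)\diff\nu_j(x).
\end{gather*}

\begin{theorem}\label{thm:entropy}
Assume \eqref{eq:exp}, and let $Q$ be an equilibrium bounded by $M$. For $T_0<a<b<T$,
\begin{equation}\label{eq:entropy}
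\mathcal E(a)-\mathcal E(b)=\sum_j\int_a^b\!\!\int_X\bigl[\partial_t\varphi_j-\log(1+\partial_t\varphi_j)\bigr]\diff\nu_j\diff t.
\end{equation}
Moreover, there is $C$, depending only on $X$, $\kappa$, $\chi$, $|\nu|$ and $M$, such that
\begin{equation}\label{eq:dissipation}
\int_0^T\mathcal D(t)\diff t\le C,\qquad\text{where}\quad\mathcal D(t)=\sum_j\int_X|\partial_t\varphi_j(t,x)|^2\diff\nu_j(x).
\end{equation}
\end{theorem}

\begin{proof}
For each $x$, the function $u_j(\cdot,x)$ is Lipschitz. Hence $\partial_su_j=1+\partial_s\varphi_j$ exists $\diff s\otimes\nu_j$-almost everywhere. By Lemma~\ref{lem:time}, Lemma~\ref{lem:derivative} applies to $Q$-a.e.\ trip with $s>T_0$. Using Fubini's theorem, we obtain
\begin{align*}
\sum_j\int_a^b\!\!\int_X\log(1+\partial_t\varphi_j)\diff\nu_j\diff t
&=\int_{\{a<s\le b\}}\int_s^\tau(\partial_tW)(t,\gamma(t))\diff t\diff Q\\
&=\int_a^b\!\!\int_X\partial_tW\diff m_t\diff t+\mathcal R(b)-\mathcal R(a).
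\end{align*}
By \eqref{eq:exp}, $W(t,x)=\beta\int\chi(x,y)\diff m_t(y)-\log\kappa(0)$. The symmetry of $\chi$ gives
\[
\mathcal F(t')-\mathcal F(t)=\frac12\int_X\bigl(W(t',x)-W(t,x)\bigr)\diff(m_t+m_{t'})(x).
\]
By Lemma~\ref{lem:time}, $\mathcal F$ is thus Lipschitz, with $\mathcal F'(t)=\int\partial_tW\diff m_t$ for a.e.\ $t$. This proves \eqref{eq:entropy}.

The three terms of $\mathcal E$ are bounded by $\beta M^2\|\chi\|_\infty$, $MT_0\|\partial_tW\|_\infty$ and $T_0|\nu|$, and $\partial_tW$ is controlled by \eqref{eq:time}. Also $z-1-\log z\ge(z-1)^2/(2C_0^2)$ for $0<z\le C_0$. Together with \eqref{eq:bilip}, which also bounds $\mathcal D$ on $[0,T_0]$, this gives \eqref{eq:dissipation}.
\end{proof}

\begin{theorem}\label{thm:relax}
Assume \eqref{eq:exp} and \ref{H5}.
\begin{enumerate}
\item\label{it:relax} If $T=+\infty$, every bounded equilibrium relaxes. Under \ref{H6}, every equilibrium relaxes. Whenever $k(t_n+\cdot,\cdot)\to\overline k\in\mathcal W$, the value functions $\varphi_j(t_n,\cdot)$ converge uniformly to those of $\overline k$.
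\item\label{it:turnpike} For all $M,\eps>0$ there is $C$, independent of $T$ and of the initial distributions, such that every equilibrium bounded by $M$ satisfies
\[
\inf_{\overline k\in\mathcal W}\|k(t,\cdot)-\overline k\|_\infty\le\eps
\]
for all $t\in(0,T)$ outside a set of measure at most $C$.
\item\label{it:single} Let $T=+\infty$, let $\chi$ be positive semidefinite, and consider a bounded equilibrium with
\[
\liminf_{t\to+\infty}\,\max_{x\in X}\,\beta\int_X\chi(x,y)\diff m_t(y)<1.
\]
Then $k(t,\cdot)$ converges uniformly to some $\overline k\in\mathcal W$. If, for each $j$ and $\nu_j$-a.e.\ $x$, the $\overline k$-optimal trip with entry $(j,0,x)$ is unique, then $m_t$ converges weakly to the corresponding steady distribution $\overline m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q_n$ be equilibria bounded by $M$, with horizons $T_n$ and arbitrary initial distributions. Let $t_n$ satisfy
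\begin{equation}\label{eq:windows}
t_n\to+\infty,\qquad T_n-t_n\to+\infty,\qquad\int_{t_n-S}^{t_n+S}\mathcal D_n\to0\quad\text{for every }S>0.
\end{equation}
We first show that a subsequence of $k_n(t_n+\cdot,\cdot)$ converges locally uniformly to an element of $\mathcal W$.

\emph{Step 1: passing to the limit.} Translate time by $t_n$. By Lemma~\ref{lem:time}, along a subsequence, $k_n$ converges locally uniformly to a Lipschitz field $k\in\mathcal K$, and $Q_n$ converges to a measure $Q$ with entries $\sum_j\delta_j\otimes\diff s\otimes\nu_j$, $s\in\R$. By Lemma~\ref{lem:stability}, $Q$ is concentrated on $k$-optimal trips and the value functions converge to those of $k$, denoted by $\varphi_j$. By \eqref{eq:bilip}, condition \eqref{eq:noatom} holds for every $t$. Thus $m_t^n\to m_t$ and $k(t,\cdot)=K(m_t,\cdot)$ for every $t$. Finally, \eqref{eq:windows} and the continuity of $\varphi_j$ show that $\varphi_j(t,x)$ does not depend on $t$ when $x\in\supp\nu_j$.

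\emph{Step 2: the limit field is stationary.} Let $O\subset\supp\nu_j\setminus\Gamma_j$ be open in $X$, and write $\varphi_j(x)$ for $\varphi_j(t,x)$ on $O$. We claim that
\begin{equation}\label{eq:slope}
\frac1{k(t,x)}=\limsup_{y\to x}\frac{\varphi_j(x)-\varphi_j(y)}{\dist(x,y)}\qquad\text{for all }(t,x)\in\R\times O.
\end{equation}
Leaving $x$ at time $t$ along a geodesic to $y$ gives $\varphi_j(x)-\varphi_j(y)\le(1+o(1))\dist(x,y)/k(t,x)$. Conversely, along an optimal trip with entry $(j,t,x)$ and for small $h>0$, we have $\varphi_j(x)-\varphi_j(\gamma(t+h))=h$ and $\dist(x,\gamma(t+h))\le(k(t,x)+o(1))h$. This proves \eqref{eq:slope}, so $k$ does not depend on $t$ in $O$.

By \ref{H5}, the finitely many closed sets $\supp\nu_j$ cover $X$. Hence every nonempty open set has a nonempty open subset contained in one of them. This subset is not contained in the corresponding $\Gamma_j$, since $\nu_j(\Gamma_j)=0$. So the union of the sets $O$ is dense, and $k(t,x)=\overline k(x)$ everywhere.

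\emph{Step 3: the limit field belongs to $\mathcal W$.} For $S>0$, restrict $Q$ to $\{0\le s\le S\}$, translate each trip so that it starts at time $0$, and divide by $S$. Let $\overline Q$ be a limit point of these measures as $S\to+\infty$. It has entries $\sum_j\delta_j\otimes\delta_0\otimes\nu_j$ and is concentrated on $\overline k$-optimal trips. Since trips last at most $T_0$, its steady distribution $\overline m$ is a limit point of $\frac1S\int_0^Sm_t\diff t$. The map $\mu\mapsto\log K(\mu,x)$ is affine and continuous, and $K(m_t,\cdot)=\overline k$ for all $t$. Hence $K(\overline m,\cdot)=\overline k$, and $\overline k\in\mathcal W$.

\emph{Step 4: conclusion.} For a fixed bounded equilibrium with $T=+\infty$, every sequence $t_n\to+\infty$ satisfies \eqref{eq:windows}, by \eqref{eq:dissipation}. With Proposition~\ref{prop:bounded} and Lemma~\ref{lem:stability}, this proves \ref{it:relax}.

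For \ref{it:turnpike}, Steps 1--3 give, by contradiction, an integer $n$ such that the desired inequality holds whenever $n\le t\le T-n$ and $\int_{t-n}^{t+n}\mathcal D\le1/n$. By Markov's inequality, the remaining times have measure at most $2n+2n^2\int_0^T\mathcal D$.

For \ref{it:single}, the curve $t\mapsto k(t,\cdot)$, $t\ge T_0$, is continuous and relatively compact in $\mathcal C(X)$. Its set of limit points is therefore connected, and it lies in $\mathcal W$ by \ref{it:relax}. By assumption, it contains some $\overline k$ with $\min\overline k>\kappa(0)/e$. By Lemma~\ref{lem:isolated}, it equals $\{\overline k\}$. If optimal trips are almost everywhere unique, the measure $Q$ of Step~1 is determined by its entries, and its distribution at time $0$ is $\overline m$. So $\overline m$ is the only limit point of $m_t$.
\end{proof}

\begin{remark}
Hypothesis \ref{H5} cannot simply be dropped from the first assertion of \ref{it:relax}. Take $\beta>0$, $X=[-1,2]$, $\Gamma_1=\{-1,1\}$, $m_0=0$, $\nu=\delta_0$ and $\chi=a_1\otimes a_2+a_2\otimes a_1$, where $a_1$ and $a_2$ are bump functions supported in $(0,1)$ and $(1,2)$. Both exits are always optimal. If agents alternate between them over long periods, the speed in $(1,2)$ oscillates forever.
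\end{remark}

\subsection{Dependence on the speed law}\label{sec:periodic}

We now show that \eqref{eq:exp} is necessary. In this subsection $T=+\infty$. An equilibrium \emph{oscillates} if its speed field is periodic and nonconstant in $t\ge0$. Such an equilibrium does not relax.

\begin{theorem}\label{thm:periodic}
Let $N=1$ and $R\in(0,+\infty)$, and assume that $\log\kappa$ is not affine on $[0,R)$.
\begin{enumerate}
\item\label{it:kernel} Let $\theta\in\mathcal C^\infty(\R^2)$ be even and tend to $0$ at infinity, with $0\le\theta\le\theta(0)$ and $\theta(0)>0$. Then there are a simple polygonal line $X\subset\R^2$, with its arclength distance and an exit at one end, an inflow of full support, and an initial distribution, such that the game with kernel $\chi(x,y)=\theta(x-y)$ has an oscillating equilibrium.
\item\label{it:space} Let $X$ satisfy \ref{H1}, and let $\Gamma_1$ be nonempty, closed and with empty interior. Then there are a positive and positive semidefinite kernel satisfying \ref{H4}, an inflow of full support, and an initial distribution, such that the game has an oscillating equilibrium.
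\end{enumerate}
In both cases the equilibrium is bounded and $\int\chi(x,y)\diff m_t(y)<R$ for all $t$ and $x$.
\end{theorem}

The proof locates two points whose influences on each other are unequal. The corridor visits them alternately and is folded near them, so that a density wave carried by the agents produces exactly the speed variation that sustains it.

\begin{proof}
We prove \ref{it:kernel} in Steps 1--5. Put $h=-\log\kappa$. We identify $x\in\R$ with $(x,0)$ and write $\theta'$ for the derivative of $\theta$ along this axis.

\emph{Step 1: an asymmetric interaction.} Choose $M>0$ such that $M\theta(0)<R$ and $h'$ is not constant on $(0,M\theta(0)]$. For a finite, compactly supported measure $\mu$ on $\R$, set
\[
b(x)=h'(\theta*\mu(x)),\qquad G(x,x')=b(x)\theta(x-x').
\]
First take $\mu=M\delta_0$, so that $b$ is bounded and not constant. Consider
\[
G(x,x')-G(x',x)=(b(x)-b(x'))\theta(x-x').
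\]
If its mixed derivative vanished identically, this function would have the form $g(x)-g(x')$. Letting $x'\to\infty$ would show that $g$ is constant. Since $\theta(0)>0$, the function $b$ would be locally constant, a contradiction. So there are $x_1\ne x_2$ such that the numbers $G_{lp}=\partial_1\partial_2G(x_l,x_p)$ satisfy
\begin{equation}\label{eq:asym}
G_{12}>G_{21}.
\end{equation}

Let $J$ be a compact interval with $0,x_1,x_2$ in its interior. Choose a smooth $1$-periodic function $c_*$ with values in the interior of $J$, equal to $x_1$ on some interval, to $x_2$ on another, and to $0$ near the integers. If $c_*$ vanishes on a large enough part of $[0,1]$, then \eqref{eq:asym} also holds for $\mu=M(c_*)_\#(\diff y|_{[0,1]})$. From now on, $b$ and $G$ refer to this $\mu$.

For $\zeta\in\mathbb C$ and real-valued $U\in\mathcal C(\T;\mathcal C^2(J))$, define
\begin{gather*}
U_\zeta(\phi,x)=-\frac M2\re\Bigl[i\zeta e^{i\phi}\bigl(\partial_2G(x,x_1)+i\partial_2G(x,x_2)\bigr)\Bigr],\\
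\mathcal N(U)=\widehat U_1'(x_1)-i\widehat U_1'(x_2).
\end{gather*}
A direct computation gives
\[
\mathcal N(U_\zeta)=\frac\zeta{I_*},\qquad\text{where}\quad\frac1{I_*}=\frac M4\bigl[G_{12}-G_{21}-i(G_{11}+G_{22})\bigr].
\]
By \eqref{eq:asym}, $\re I_*>0$.

\emph{Step 2: the unknowns.} Every $I\in\mathbb C$ with $\re I>0$ can be written uniquely as $I=\rho^2(1+e^{i\alpha})$, with $\rho>0$ and $|\alpha|<\pi$ depending continuously on $I$. Let $q=2\rho$ on $[0,\frac12)$ and $q=2\rho e^{i\alpha}$ on $[\frac12,1]$. Then
\begin{equation}\label{eq:I}
\int_0^1q(y)\int_0^y\overline{q(z)}\diff z\diff y=I.
\end{equation}
For $l=1,2$, let $\eta_l$ be a smooth real $1$-periodic function with mean $1$, supported in $\{c_*=x_l\}$ and vanishing near the integers. Given an even integer $n$ and a large $\omega>0$, define on $[0,1]$
\begin{gather*}
c_0(y)=c_*(ny),\qquad p(y)=q(y)\bigl(\eta_1(ny)+i\eta_2(ny)\bigr),\\
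c(y)=c_0(y)+\omega^{-1/2}\re\bigl(p(y)e^{i\omega y}\bigr).
\end{gather*}
Extended by $0$ for $y>1$, these functions are smooth, and $c$ takes values in $J$.

We will choose $n$ large, then $\omega$ large, and then $\eps>0$ small. Let $\mathcal S$ be the set of $(U,I,Y)\in\mathcal C(\T;\mathcal C^2(J))\times\mathbb C\times\mathcal C(\T\times[0,1])$ such that
\[
\widehat U_0=0,\quad\mathcal N(U)=1,\quad\|U-U_{I_*}\|\le1,\quad|I-I_*|\le\tfrac12\re I_*,\quad\|Y\|_\infty\le\eps^2,
\]
and $Y$ is $L_1$-Lipschitz in $y$. The constant $L_1$ is fixed in Step~4 and does not depend on $\eps$. The set $\mathcal S$ is nonempty, closed and convex. We extend $Y$ by $Y(\phi,y)=Y(\phi,1)$ for $y>1$.

Given $(U,I,Y)\in\mathcal S$, let particles enter $[0,1]$ at all times $t\in\R$ at the rate $M\delta_0+\eps^2\diff y$. They move with velocity
\[
v(t,y)=\exp\bigl(-\eps\sqrt\omega\,U(\omega t,c(y))-Y(\omega t,y)\bigr)
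\]
and are removed at $y=1$. Their distribution $m_t$ is $2\pi/\omega$-periodic. For small $\eps$, the velocity is close to $1$ and $\theta(0)|m_t|<R$. The argument for \eqref{eq:time} shows that $t\mapsto m_t$ is Lipschitz for the norm dual to $\|\cdot\|_{\Lip}$, uniformly on $\mathcal S$. By Gr\"onwall's inequality, $m_t$ depends continuously on $(U,I,Y)$ in this norm, uniformly in $t$. Define $\overline W$ and $\widetilde U$ by
\begin{equation}\label{eq:Utilde}
h\left(\int\theta(x-c(y))\diff m_t(y)\right)=\overline W(x)+\eps\sqrt\omega\,\widetilde U(\omega t,x),\qquad x\in J,
\end{equation}
where $\overline W$ is the time average of the left-hand side.

\emph{Step 3: the response of the crowd.} We claim that, uniformly on $\mathcal S$,
\begin{equation}\label{eq:response}
\|\widetilde U-U_I\|_{\mathcal C(\T;\mathcal C^2(J))}\le O(1/n)+O_n(\omega^{-1/2})+O_{n,\omega}(\eps),
\end{equation}
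where subscripts indicate the dependence of the constants. We use the following averaging estimate, obtained by splitting the interval into periods. If $P(\phi,z)$ is continuous on $\T\times[0,2]$ and Lipschitz in $z$, then, for $0\le a\le2$,
\begin{equation}\label{eq:average}
\left|\int_0^a\bigl(P(\omega z,z)-\widehat P_0(z)\bigr)\diff z\right|\le\frac C\omega\sup_\phi\|P(\phi,\cdot)\|_{\Lip}.
\end{equation}

Let $y(t,a)$ be the position at time $t$, under the flow of $v$, of the particle that entered at $0$ at time $t-a$. For $0\le a\le2$,
\[
y(t,a)=a-\eps Z(t,a)+O_{n,\omega}(\eps^2),\qquad Z(t,a)=\sqrt\omega\int_0^aU\bigl(\omega(t-a+z),c(z)\bigr)\diff z.
\]
By Taylor's formula,
\[
\sqrt\omega\,U(\phi,c(z))=\sqrt\omega\,U(\phi,c_0(z))+\partial_xU(\phi,c_0(z))\re\bigl(p(z)e^{i\omega z}\bigr)+O(\omega^{-1/2}).
\]
Apply \eqref{eq:average} to the first two terms. Since $\widehat U_0=0$, we get
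\begin{equation}\label{eq:Z}
Z(t,a)=\re\bigl(e^{i\omega(t-a)}\xi(a)\bigr)+O_n(\omega^{-1/2}),\qquad\xi(a)=\int_0^a\widehat U_1'(c_0(z))\overline{p(z)}\diff z.
\end{equation}
In particular $Z=O_n(1)$, so the value of $a$ at which $y(t,a)=1$ is $1+O_n(\eps)+O_{n,\omega}(\eps^2)$.

Let $E_I(x)=M\int_0^1\theta(x-c(a))\diff a$. The distributed part of the inflow contributes a mass $O(\eps^2)$. Hence, in $\mathcal C^2(J)$,
\begin{multline*}
\int\theta(x-c(y))\diff m_t(y)=E_I(x)+M\eps\int_0^1\theta'(x-c(a))c'(a)Z(t,a)\diff a\\+O_n(\eps)+O_{n,\omega}(\eps^2).
\end{multline*}
We insert \eqref{eq:Z}, $c=c_0+O(\omega^{-1/2})$ and $c'(a)=\sqrt\omega\re(ip(a)e^{i\omega a})+O_n(1)$. The product of the two real parts equals $\frac12\re(ie^{i\omega t}p\xi)$ plus a term with the factor $e^{2i\omega a}$. By \eqref{eq:average}, the integral of the latter against $\theta'(x-c_0(a))$ is $O_n(1/\omega)$. Therefore
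\begin{multline}\label{eq:density}
\frac1{\eps\sqrt\omega}\left(\int\theta(x-c(y))\diff m_t(y)-E_I(x)\right)\\
=\frac M2\re\left[ie^{i\omega t}\int_0^1\theta'(x-c_0(a))p(a)\xi(a)\diff a\right]+O_n(\omega^{-1/2})+O_{n,\omega}(\eps).
\end{multline}

We now average over the periods of length $1/n$. Since $\mathcal N(U)=1$, we have $\xi(a)=\int_0^a\overline q+O(1/n)$ on $[0,1]$. By \eqref{eq:I}, the last integral in \eqref{eq:density} equals
\[
I\bigl(\theta'(x-x_1)+i\theta'(x-x_2)\bigr)+O(1/n).
\]
Finally, $E_I=\theta*\mu+O(\omega^{-1/2})$ in $\mathcal C^2(J)$, and $b(x)\theta'(x-x')=-\partial_2G(x,x')$. Expanding $h$ around $E_I$ in \eqref{eq:Utilde} and subtracting the time average gives \eqref{eq:response}.

\emph{Step 4: the corridor.} Put $\lambda(y)=\exp(-\overline W(c(y)))$, which lies in $[\kappa(R),\kappa(0)]$. Fix $\Lambda$, depending on $n$ and $\omega$, such that $\Lambda\kappa(R)\ge2\|c'\|_\infty$ for all the allowed values of $I$. Let $\delta\le\frac12$ be the inverse of an integer. Define $\Psi\colon[0,1]\to\R^2$ by $\Psi(0)=0$ and
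\[
\Psi'(y)=\Lambda\lambda(y)\bigl(\pm\sqrt{1-\delta^2},\,\delta\bigr).
\]
On each interval $[l\delta,(l+1)\delta]$ the sign is first $+$ and then $-$. The switching point is chosen so that the first component of $\Psi$ agrees with $c$ at both endpoints. By the choice of $\Lambda$, this point exists, is unique, and depends continuously on $\lambda$ and $c$. The second component of $\Psi$ is increasing, so $\Psi([0,1])$ is a simple polygonal line. Moreover $|\Psi'|=\Lambda\lambda$ and $\|\Psi-(c,0)\|_\infty\le3\Lambda\kappa(0)\delta$. Define
\begin{multline}\label{eq:Ytilde}
\widetilde Y(\omega t,y)=h\left(\int\theta(\Psi(y)-\Psi(y'))\diff m_t(y')\right)\\-h\left(\int\theta(c(y)-c(y'))\diff m_t(y')\right).
\end{multline}
This function is Lipschitz in $y$, with a constant that depends on $n$ and $\omega$ but not on $\eps$, $\delta$ or $L_1$. We take this constant as $L_1$. Once $\eps$ is fixed, we choose $\delta$ so small that $\|\widetilde Y\|_\infty\le\eps^2$ throughout $\mathcal S$.

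\emph{Step 5: the fixed point.} Consider the map
\[
(U,I,Y)\longmapsto\bigl(\widetilde U+U_\zeta,\;I+\zeta,\;\widetilde Y\bigr),\qquad\zeta=I_*\bigl(1-\mathcal N(\widetilde U)\bigr).
\]
Its first component has zero time average, and $\mathcal N(\widetilde U+U_\zeta)=1$. By \eqref{eq:response}, we can choose $n$, $\omega$ and $\eps$ so that $\widetilde U$ is as close as we wish to $U_I$, and hence $\zeta$ to $I_*-I$. The first two components are then close to $(U_{I_*},I_*)$, so the map sends $\mathcal S$ into itself. It is continuous. Its image is relatively compact, because the functions $\widetilde U$ are bounded and equi-Lipschitz from $\T$ to $\mathcal C^3(J)$, and the functions $\widetilde Y$ are bounded and equi-Lipschitz. Schauder's theorem gives a fixed point. There, $\zeta=0$, $\widetilde U=U$ and $\widetilde Y=Y$.

Let $X=\Psi([0,1])$ and $\Gamma_1=\{\Psi(1)\}$. By \eqref{eq:Utilde} and \eqref{eq:Ytilde},
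\[
K(\Psi_\#m_t,\Psi(y))=\lambda(y)v(t,y).
\]
Associate with each particle $y(\cdot)$ the agent $t\mapsto\Psi(y(t/\Lambda))$. These agents have distribution $\Psi_\#m_{t/\Lambda}$ and inflow $\nu=\Lambda^{-1}\Psi_\#(M\delta_0+\eps^2\diff y)$, which has full support. Since $|\Psi'|=\Lambda\lambda$, they walk towards the exit at exactly the maximal speed, which is optimal on a line. Taking the agents present at time $0$ as the initial distribution, we obtain a bounded periodic equilibrium. If its speed field were constant in time, then so would be $v$ and $m_t$. This would give $U=\widetilde U=0$, contradicting $\mathcal N(U)=1$. This proves \ref{it:kernel}.

\emph{Step 6: proof of \ref{it:space}.} Apply \ref{it:kernel} with a Gaussian $\theta$, and denote the resulting corridor, inflow and speed field by $X_*$, $\nu_*$ and $k_*$. Multiplying the distance of $X$ by a constant only changes the unit of time. We may thus assume that $\max_X\dist(\cdot,\Gamma_1)$ is the length of $X_*$, and we let $z_0$ be a maximum point. Let $\Phi\colon X\to X_*$ send each point to the point at the same distance from the exit. This map is $1$-Lipschitz, and the kernel $\chi(x,y)=\theta(\Phi(x)-\Phi(y))$ has the required properties.

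Let $(z_l)_{l\ge1}$ be dense in $X\setminus\Gamma_1$. For $l\ge0$, let $\sigma_l$ be the length measure on a shortest path from $z_l$ to $\Gamma_1$. The measure $\sum_l2^{-l}\sigma_l$ has full support and gives no mass to $\Gamma_1$. Its image under $\Phi$ has a density between $1$ and $2$ with respect to length. Multiplying it by a positive function of $\Phi$ and adding an atom at $z_0$, we obtain $\nu$ with full support and $\Phi_\#\nu=\nu_*$.

Let agents enter at all times at the rate $\nu$ and follow measurably chosen shortest paths to $\Gamma_1$, at the speed $k(t,x)=k_*(t,\Phi(x))$. Their images under $\Phi$ are the agents of the periodic equilibrium on $X_*$, so their distribution generates the field $k$. They are optimal, because $\Phi$ maps $k$-admissible trips to $k_*$-admissible trips. We conclude as in Step~5.
\end{proof}

Combining Theorems~\ref{thm:relax} and~\ref{thm:periodic}, we obtain the announced characterization.

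\begin{corollary}
For a speed law $\kappa$ satisfying \ref{H3}, the following are equivalent.
\begin{enumerate}
\item $\kappa(r)=\kappa(0)e^{-\beta r}$ for some $\beta\ge0$.
\item In every game with speed law $\kappa$ satisfying \ref{H1}--\ref{H6}, every equilibrium relaxes.
\item No game with speed law $\kappa$ satisfying \ref{H1}--\ref{H6} has an oscillating equilibrium.
\end{enumerate}
The equivalence remains true if one considers only one-population games on polygonal lines with a fixed kernel $\theta$ as in Theorem~\ref{thm:periodic}\ref{it:kernel}. It also remains true if one considers only one-population games on a fixed pair $(X,\Gamma_1)$ as in Theorem~\ref{thm:periodic}\ref{it:space}.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:periodic} applies with any $R>0$ to a law equal to $1-r$ near $r=0$. For such a law, oscillations occur at arbitrarily low densities. The corridors that we construct are long and tightly folded, and the oscillations are small. We do not know whether oscillations occur when both the kernel and a simple domain, such as a convex room, are prescribed.
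\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ABGR} F.~Al Saleh, T.~Bakaryan, D.~A. Gomes, and R.~Ribeiro. First-order mean-field games on networks and Wardrop equilibrium. arXiv:2207.01397.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. Birkh\"auser, 2005.

\bibitem{BP} T.~Bonald and A.~Prouti\`ere. Insensitivity in processor-sharing networks. \emph{Performance Evaluation}, 49, 2002.

\bibitem{Bra} M.~Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems}, 22, 1996.

\bibitem{Car} P.~Cardaliaguet. Long time average of first order mean field games and weak KAM theory. \emph{Dyn. Games Appl.}, 3, 2013.

\bibitem{CLLP} P.~Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A.~Porretta. Long time average of mean field games. \emph{Netw. Heterog. Media}, 7, 2012.

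\bibitem{CJS} G.~Carlier, C.~Jimenez, and F.~Santambrogio. Optimal transportation with traffic congestion and Wardrop equilibria. \emph{SIAM J. Control Optim.}, 47, 2008.

\bibitem{Cir} M.~Cirant. On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations}, 266, 2019.

\bibitem{CP} M.~Cirant and A.~Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 27, 2021.

\bibitem{CCS} M.~Colombo, G.~Crippa, and L.~V. Spinolo. On the singular local limit for conservation laws with nonlocal fluxes. \emph{Arch. Ration. Mech. Anal.}, 233, 2019.

\bibitem{CCO} R.~Cominetti, J.~Correa, and N.~Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. \emph{Oper. Res.}, 70, 2022.

\bibitem{CCrO} J.~Correa, A.~Cristi, and T.~Oosterwijk. On the price of anarchy for flows over time. \emph{Math. Oper. Res.}, 47, 2022.

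\bibitem{DMS} R.~Ducasse, G.~Mazanti, and F.~Santambrogio. Second order local minimal-time mean field games. \emph{NoDEA Nonlinear Differential Equations Appl.}, 29, 2022.

\bibitem{DM} S.~Dweik and G.~Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27, 2020.

\bibitem{GRV} L.~Graf, L.~Ritter, and L.~Vargas Koch. Long-term behavior of Nash flows over time with tolls. arXiv:2611.36526.

\bibitem{Mas} M.~Masoero. On the long time convergence of potential MFG. \emph{NoDEA Nonlinear Differential Equations Appl.}, 26, 2019.

\bibitem{Maz} G.~Mazanti. A note on existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games. arXiv:2410.06073.

\bibitem{MS} G.~Mazanti and F.~Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29, 2019.

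\bibitem{OSV} N.~Olver, L.~Sering, and L.~Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.

\bibitem{SM} S.~Sadeghi Arjmand and G.~Mazanti. Multipopulation minimal-time mean field games. \emph{SIAM J. Control Optim.}, 60, 2022.

\bibitem{Und} R.~T. Underwood. Speed, volume, and density relationships. In \emph{Quality and Theory of Traffic Flow}. Yale Bureau of Highway Traffic, 1961.

\bibitem{War} J.~G. Wardrop. Some theoretical aspects of road traffic research. \emph{Proc. Inst. Civil Engineers}, 1, 1952.

\end{thebibliography}

\end{document}
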